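# Optimal Sweeping Algorithms for Systems of Mixed Equilibrium Problems and the UMD Constant, with Application to Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that visit the problems of a system one at a time, may compute anything about the problem being visited, and pass on limited information. Consider two problems with closed convex solution sets in a finite-dimensional subspace of $\ell_p(X)$, $1<p<\infty$, having a common solution in the unit ball. We prove that the best dimension-free error $e_n$ after $n$ sweeps satisfies $ne_n\to\beta_p(X)/4$, where $\beta_p(X)$ is the UMD constant of the Banach space $X$. This holds both for linear and for subexponential memory in the dimension. Thus the rate $1/n$ is attainable exactly when $X$ is UMD, and in $L^p$ the sharp constant is one quarter of Burkholder's. In every UMD space we also obtain the rate $1/n$ for arbitrarily many problems with a common solution in a known ball, using memory independent of their number. The outputs converge strongly to the minimizer of a given uniformly convex function over the common solutions in that ball. Only sweeps and memory are counted.

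## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $Y$. Given bifunctions $F_k:C\times C\to\mathbb R$, $k\in\Lambda$, and a function $\varphi:C\to\mathbb R$, the *system of mixed equilibrium problems* asks for $x\in C$ with

$$F_k(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad y\in C,\ k\in\Lambda. \tag{1.1}$$

Under the usual assumptions, each problem has a closed convex solution set $C_k$. So do maximal monotone inclusions and, in strictly convex spaces, fixed-point problems for nonexpansive mappings. Every mixture of these problems therefore has the form

$$\text{find }x\in\bigcap_{k\in\Lambda}C_k. \tag{1.2}$$

We measure the error of $x$ by $\sup_k\operatorname{dist}(x,C_k)$.

In 1968, Haugazeau [2] gave a strongly convergent method for (1.2) in Hilbert space which summarizes the past by one half-space. In 2006, Marino and Xu [3] used viscosity iterations to minimize a strongly convex function over a fixed-point set. In 2012, Chamnarnpan and Kumam [4] considered the scheme

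$$u_n=K^{F_N}\cdots K^{F_1}x_n,\qquad x_{n+1}=P_C\big[\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)W_nJ_{M,\lambda}(u_n-\lambda Bu_n)\big]. \tag{1.3}$$

It runs through the resolvents of $N$ equilibrium problems, a forward–backward step for an inclusion, and a family of nonexpansive mappings combined in $W_n$. Their paper poses (1.1) for an arbitrary index set and treats finitely many bifunctions in Hilbert space, without a rate.

Like most methods for (1.2), this scheme handles one problem at a time and hands a few vectors to the next. Call one pass through the problems a *sweep*. How many sweeps are needed, even if each individual problem can be handled perfectly?

In Hilbert space, averaging the alternating reflections of Lions and Mercier [5] gives the error $O(1/n)$ for two problems. In 2015, Arjevani and Shamir [6] proved a lower bound of this order for distributed Euclidean convex minimization, under a structural assumption on the method. Dagan, Kur, and Shamir [7] proved one-pass Euclidean lower bounds without such an assumption.

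Outside Hilbert space, reflections need not be nonexpansive. In $L^p$, the optimal first-order methods (see [8]) applied to $\sum_k\operatorname{dist}(\cdot,C_k)^{\min\{p,2\}}$ give, for a fixed finite number of problems, the error

$$O\big(n^{-1+|1/2-1/p|}\big). \tag{1.4}$$

This is the best earlier dimension-free bound known to us. Sherman [9] overcame a related barrier for explicit $\ell_\infty$ regression, at a cost logarithmic in the dimension.

In this paper, we show that the answer is governed by unconditionality of martingale differences (UMD). For two problems in finite-dimensional subspaces of $\ell_p(X)$, $1<p<\infty$, with the memory limits of Definition 2.2, the optimal error satisfies

$$\lim_{n\to\infty}ne_n=\frac{\beta_p(X)}4\in(0,\infty]. \tag{1.5}$$

In $L^p$, this replaces (1.4) by $(\max\{p,p/(p-1)\}-1)/(4n-2)$, with an asymptotically sharp constant. We also determine the order of $e_n$ when $X$ is not UMD. Finally, we treat arbitrary index sets in UMD spaces, losing asymptotically a factor two, and apply the result to minimization problems.

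The potentials below come from Burkholder's method [10], which Foster, Rakhlin, and Sridharan [11] used to connect UMD with regret in online learning. Viewing an exchange of estimates as a martingale goes back to agreement protocols; see Aaronson [12]. The lower bound uses the pointer-chasing argument of Nisan and Wigderson [13]. The branching in Theorem 3.4 is akin to the construction of experts in [14].

## 2. Preliminaries

Throughout, $1<p<\infty$, $p'=p/(p-1)$, and $p^*=\max\{p,p'\}$. Spaces are real and nonzero, and $\mathbb B$ is the closed unit ball of the space at hand. For a ball of radius $R$, all distance bounds are multiplied by $R$.

We assume that $\varphi$ is convex and lower semicontinuous and that each bifunction satisfies:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $F(\cdot,y)$ is weakly upper semicontinuous;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

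**Lemma 2.1** (compare [1]). *The solution set of a mixed equilibrium problem is closed and convex. Every nonempty closed convex set $D$ is such a solution set.*

*Proof.* By (A2), every solution belongs to the closed convex set
$$\{x\in C:F(y,x)+\varphi(x)\le\varphi(y)\ \text{for all }y\in C\}.$$
If $x$ belongs to this set and $y_t=(1-t)x+ty$, then (A1) and convexity give $F(y_t,y)+\varphi(y)\ge\varphi(y_t)$. Letting $t\downarrow0$ shows that $x$ is a solution. For the last assertion, take $C=Y$, $\varphi=0$, and $F(x,y)=\operatorname{dist}(y,D)-\operatorname{dist}(x,D)$. □

Consequently, it makes no difference below whether a method receives a problem or its solution set. For $N$ problems, let $k(t)\in\{1,\dots,N\}$ be congruent to $t$ modulo $N$.

**Definition 2.2.** An *$n$-sweep method with $S$ bits* on a finite-dimensional normed space $E$ has at most $2^S$ states, a fixed initial state $Z_0$, and arbitrary update and output maps

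$$Z_t=\mathcal A_t(Z_{t-1},C_{k(t)})\quad(1\le t\le Nn),\qquad x=\mathcal A(Z_{Nn})\in E.$$

It has *error at most $\varepsilon$* if $\max_k\operatorname{dist}(x,C_k)\le\varepsilon$ whenever the closed convex sets $C_k\subset E$ have a common point in $\mathbb B$.

Let $e_n(Y)$ be the infimum of those $\varepsilon$ for which there is a function $S(d)=O(d)$ such that every finite-dimensional subspace $E\subset Y$ has an $n$-sweep method for $N=2$ with $S(\dim E)$ bits and error at most $\varepsilon$. Define $e_n^*(Y)$ in the same way, allowing $S(d)=e^{o(d)}$. The function $S$ may depend on $Y$, $n$, and $\varepsilon$. Clearly $e_n^*\le e_n$.

All martingales below have finite length and take finitely many values. Let $\beta_{p,m}(X)$ be the least constant such that

$$\Big\|\sum_{j=1}^m\sigma_jd_j\Big\|_p\le\beta_{p,m}(X)\|f_m\|_p \tag{2.1}$$

for all signs $\sigma_j$ and all $X$-valued martingales $f_1,\dots,f_m$. Here $d_1=f_1$, $d_j=f_j-f_{j-1}$, and $\|f\|_p=(\mathbb E\|f\|^p)^{1/p}$. The space $X$ is *UMD* if $\beta_p(X)=\sup_m\beta_{p,m}(X)$ is finite.

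By convexity, (2.1) also holds for $\sigma_j\in[-1,1]$. We have $1\le\beta_{p,m}\le2m$. By Fubini's theorem, $X$, $\ell_p(X)$, and $L^p(0,1;X)$ have the same constants $\beta_{p,m}$.

**Lemma 2.3** (see [10, 15]). *The UMD property does not depend on $p$. A UMD space is reflexive and has an equivalent uniformly convex norm. Moreover, $\beta_p(\mathbb R)=p^*-1$, and $\beta_2(H)=1$ for a Hilbert space $H$.*

**Lemma 2.4** (see [16]). *Let $K$ be a nonempty bounded closed convex subset of a reflexive space. If $\Psi:K\times K\to\mathbb R$ is concave and continuous in $x$, and convex and continuous in $c$, then*
$$\min_c\sup_x\Psi(x,c)=\sup_x\min_c\Psi(x,c).$$

We also recall that a concave function bounded in absolute value by $a$ on $3\mathbb B$ is $2a$-Lipschitz on $2\mathbb B$. Put $\chi(x)=\|x\|^p/p+1/p'$. Then

$$\|f\|_p\le\mathbb E\chi(f),\qquad \chi\le1\ \text{on }\mathbb B. \tag{2.2}$$

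**Lemma 2.5** (compare [13]). *In a rooted $Q$-ary tree of depth $2n$, let each internal node point independently to a uniformly random child. Let $V_0,\dots,V_{2n}$ be the resulting path from the root. Let $\Pi_1$ and $\Pi_2$ be the pointers at odd and even depths, respectively. Suppose that $Z_0$ is constant and that $Z_t$ is a function of $(Z_{t-1},\Pi_{k(t)})$ with at most $2^S$ values, where $N=2$.*

*Put $\mathcal H_t=(Z_1,\dots,Z_t,V_{t-1})$. Let $\Delta_t$ be the expected total variation distance between the law of $V_t$ given $\mathcal H_t$ and the uniform law on the children of $V_{t-1}$. Then*
$$\Delta_{2n}\le2n\sqrt{n(S+\ln Q)/Q}.$$

*Proof.* Each $\mathcal H_t$ is a function of $\mathcal H_{t-1}$ and $\Pi_{k(t)}$. By induction, fixing $\mathcal H_t$ restricts $(\Pi_1,\Pi_2)$ to a product set. Hence $\Pi_1$ and $\Pi_2$ are conditionally independent given $\mathcal H_t$. Also $\Delta_1=0$.

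For $t<2n$, let $P_i\in\{1,\dots,Q\}$ be the pointer at the $i$th child of $V_{t-1}$. Let $\delta_i$ be the distance of its law given $\mathcal H_t$ from the uniform law. These pointers belong to $\Pi_{k(t)}$, so further conditioning on $\mathcal H_{t+1}$ does not change their law. Therefore
$$\Delta_{t+1}\le\Delta_t+\frac1Q\sum_i\mathbb E\delta_i.$$
Unconditionally the $P_i$ are independent and uniform. Their mutual informations with $\mathcal H_t$ thus sum to at most the entropy of $\mathcal H_t$, which is at most $2n(S+\ln Q)$. By Pinsker's and Jensen's inequalities, the last average is at most $\sqrt{n(S+\ln Q)/Q}$. Now sum over $t$. □

## 3. Optimal Rate and Strong Convergence Theorems

We first determine the optimal error for two problems.

**Theorem 3.1.** *Let $X$ be any Banach space, and let $Y=\ell_p(X)$ or $Y=L^p(0,1;X)$. For all $n,m\ge1$,*

$$\left(1+2\sqrt{\frac{n+m}{\beta_{p,m}(X)}}\right)^{-2}\le e_n^*(Y)\le e_n(Y)\le\frac{\beta_{p,2n}(X)}{4n-2}. \tag{3.1}$$

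*In particular, $e_n^*(Y)\ge\beta_{p,2n}(X)/(30n)$, and*

$$\lim_{n\to\infty}ne_n(Y)=\lim_{n\to\infty}ne_n^*(Y)=\frac{\beta_p(X)}4. \tag{3.2}$$

*Proof.* There are seven steps. The first three turn a martingale inequality into an algorithm. The others turn a nearly extremal martingale into a hard pair of problems.

*Step 1. We construct the potentials.* For later use, let $E$ be any reflexive space, $N\ge2$, and $T=Nn$. Let $\nu,\mu^1,\dots,\mu^N$ be probability vectors on $\{1,\dots,T\}$, with $\mu^k$ supported on the visits to problem $k$. Write
$$a_tx=\big((\mu_t^k-\nu_t)x\big)_{k\le N}\in E^N,\qquad |w|=\max_k\|w^k\|.$$
Suppose that $\kappa>0$ and that every $E$-valued martingale satisfies

$$\mathbb E\Big|\sum_{t=1}^Ta_tf_t\Big|\le\kappa\|f_T\|_p. \tag{3.3}$$

For $0\le t\le T$, define

$$\Phi_t(x,w)=\sup\mathbb E\Big(\Big|w+\sum_{i>t}a_if_i\Big|-\kappa\chi(f_T)\Big), \tag{3.4}$$

where the supremum is over martingales $f_t,\dots,f_T$ with $f_t\equiv x$.

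Extend such a martingale backwards by the constant $x$. Since $|\sum_{i\le t}a_ix|\le\|x\|$, (2.2) and (3.3) give

$$-\kappa\chi(x)\le\Phi_t(x,w)\le|w|+\|x\|,\qquad\Phi_0(x,0)\le0. \tag{3.5}$$

The function $\Phi_t$ is convex and $1$-Lipschitz in $w$. It is concave in $x$. Indeed, for $t<T$, two martingales can be mixed by a coin toss revealed at time $t+1$, while $\Phi_T(x,w)=|w|-\kappa\chi(x)$. By (3.5), it is continuous in $x$. Restricting to martingales whose first step is zero gives

$$\Phi_t(x,w+a_tx)\le\Phi_{t-1}(x,w). \tag{3.6}$$

*Step 2. We define the algorithm.* Suppose that $\Phi_{t-1}(\cdot,w)\le\ell$ on a nonempty closed convex set $K\subset\mathbb B$. We claim that there are $c\in K$ and a set $D\supset K$, either a closed half-space or $E$, such that

$$\Phi_t(x,w+a_tc)\le\ell,\qquad x\in D. \tag{3.7}$$

By Lemma 2.4 and (3.6),
$$\min_{c\in K}\sup_{x\in K}\Phi_t(x,w+a_tc)\le\sup_{x\in K}\Phi_t(x,w+a_tx)\le\ell.$$
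For a minimizing $c$, the set $\{x:\Phi_t(x,w+a_tc)>\ell\}$ is open, convex, and disjoint from $K$. The Hahn–Banach theorem gives $D$.

Start with $w_0=0$ and $D_0=E$. At visit $t$, apply the claim with $\ell=0$ and $w=w_{t-1}$ to obtain

$$c_t\in K_t:=\mathbb B\cap D_{t-1}\cap C_{k(t)},\qquad w_t=w_{t-1}+a_tc_t,\qquad D_t\supset K_t. \tag{3.8}$$

The hypothesis of the claim holds by (3.5) and induction, because any common solution $q\in\mathbb B$ stays in every $K_t$. At the end, $\Phi_T(q,w_T)\le0$, so $|w_T|\le\kappa$.

Output $\bar x=\sum_t\nu_tc_t$. Since $\bar x+w_T^k=\sum_t\mu_t^kc_t\in C_k$, we obtain

$$\max_k\operatorname{dist}(\bar x,C_k)\le\kappa. \tag{3.9}$$

*Step 3. We prove the upper bound.* Let $E\subset Y$ be finite-dimensional and $N=2$. In $\mu^1$ and $\mu^2$, give the visits $t=1$ and $t=2n$ the weight $1/(2n-1)$, and all other visits the weight $2/(2n-1)$. Put $\nu=(\mu^1+\mu^2)/2$. The two components of $\sum_ta_tf_t$ are

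$$\pm\frac{f_1-2f_2+\dots+2f_{2n-1}-f_{2n}}{4n-2}=\pm\frac1{4n-2}\sum_{j=2}^{2n}(-1)^{j-1}d_j. \tag{3.10}$$

Thus (3.3) holds with $\kappa=\beta_{p,2n}(X)/(4n-2)$.

It remains to round the state. Always $|w_t|\le2$. By (3.5), the functions $\Phi_t(\cdot,w)$ with $|w|\le2$ have a Lipschitz constant $L$ on $2\mathbb B$ depending only on $p$ and $\kappa$. Fix $0<\delta<1/3$, and replace each $c_t$ by a nearest point of a $\delta$-net of $\mathbb B$.

If $D_t\supset\mathbb B$, replace $D_t$ by $E$. Otherwise write $D_t=\{\xi\le\alpha\}$, with $\|\xi\|=1$ and $|\alpha|\le1$. Replace $\xi$ by a nearest point of a $\delta$-net of the dual ball, and $\alpha$ by a multiple of $\delta$ in $[\alpha+\delta,\alpha+2\delta]$. The new half-space contains $\mathbb B\cap D_t$, and its points in $\mathbb B$ are within $3\delta$ of $D_t$.

The level $\ell$ in Step 2 therefore increases by at most $(1+3L)\delta$ per visit, and the final error is at most $\kappa+T(1+3L)\delta+\delta$. The nets can be chosen with at most $(3/\delta)^{\dim E}$ points. Storing all the rounded points and one half-space takes $O(\dim E)$ bits. Letting $\delta\downarrow0$ proves the upper bound.

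*Step 4. We balance a nearly extremal martingale.* Fix $0<b<\beta_{p,m}(X)$ and put $\gamma=b/(2(n+m))$. We construct an $X\times X^*$-valued martingale $(\hat f_j,\hat g_j)_{j=0}^{2n}$, starting at zero, such that

$$\|\hat f_{2n}\|_p<1,\qquad\|\hat g_{2n}\|_{p'}<1,\qquad \mathbb E\langle\hat g_j,\hat f_j\rangle=h_j:=\begin{cases}\gamma,&j\text{ odd},\\0,&j\text{ even}.\end{cases} \tag{3.11}$$

By (2.1) and duality on a finite probability space, there are a martingale $(f_j)_{j\le m}$ and an $X^*$-valued variable $g$ with
$$\|f_m\|_p<1,\qquad\|g\|_{p'}<1,\qquad\sum_{j=1}^m|\gamma_j|>b,\quad\text{where }\gamma_j=\mathbb E\langle g,d_j\rangle.$$
Multiply both by one independent random sign revealed at time $1$, so that both have mean zero. Let $g_j$ be the conditional expectations of $g$, and put $f_0=0$, $g_0=0$.

Take $s$ uniform on $[0,1)$ and a uniform sign $\varsigma$, independent of each other and of the martingales. The function
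$$\Gamma(u)=\mathbb E\langle g_{\lfloor u+s\rfloor},f_{\lfloor u+s\rfloor}\rangle,\qquad0\le u\le m,$$
is affine with slope $\gamma_j$ on $[j-1,j]$. Since
$$\sum_j\big\lfloor|\gamma_j|/(2\gamma)\big\rfloor\ge b/(2\gamma)-m=n,$$
there are $n$ successive nonoverlapping intervals across each of which $\Gamma$ changes by $\pm2\gamma$.

Label the endpoints of the $l$th interval $u^+_{2l-1},u^-_{2l-1}$ so that $\Gamma(u^+_{2l-1})-\Gamma(u^-_{2l-1})=2\gamma$. Let both $u_{2l}^\pm$ be its right endpoint, and let $u_0^\pm=0$. Both sequences $(u_j^\pm)$ are nondecreasing. Put
$$\hat f_j=f_{\lfloor u_j^\varsigma+s\rfloor},\qquad\hat g_j=\varsigma\,g_{\lfloor u_j^\varsigma+s\rfloor}.$$
This pair is a martingale conditionally on $(s,\varsigma)$, and hence a martingale. The norm bounds follow from Jensen's inequality. Finally, $\mathbb E\langle\hat g_j,\hat f_j\rangle=\frac12(\Gamma(u_j^+)-\Gamma(u_j^-))$, which proves (3.11).

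*Step 5. We realize the martingale by a tree of vectors.* Run it down the $Q$-ary tree of depth $2n$, letting the children of each node sample the next step independently, given the trajectory to that node. Let $\hat f(\omega),\hat g(\omega)$ be the values at a leaf $\omega$. Write $\omega\wedge\omega'$ for the depth of the last common ancestor of two leaves. Conditional independence gives
$$\mathbb E\langle\hat g(\omega),\hat f(\omega')\rangle=h_{\omega\wedge\omega'}.$$

Take $r$ independent copies of this process and independent uniform signs $\sigma_{il}$, $i\le Q$, $l\le r$. Fix unit vectors $e\in X$, $e^*\in X^*$ with $\langle e^*,e\rangle=1$. In $\ell_p^r(X)$ and its dual, define
$$x_\omega=r^{-1/p}\big(\hat f^{(l)}(\omega)\big)_l,\qquad\xi_\omega=r^{-1/p'}\big(\hat g^{(l)}(\omega)\big)_l,$$
$$y_i=r^{-1/p}(\sigma_{il}e)_l,\qquad\zeta_i=r^{-1/p'}(\sigma_{il}e^*)_l.$$

Fix $\delta>0$. We require that all these vectors have norm at most one and that, for all indices,

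$$|\langle\xi_\omega,x_{\omega'}\rangle-h_{\omega\wedge\omega'}|\le\delta,\qquad\langle\zeta_i,y_{i'}\rangle\ge-\delta,\qquad\Big\|\frac1Q\sum_i\zeta_i\Big\|\le\delta. \tag{3.12}$$

Apart from the last, these are $O(Q^{4n})$ conditions on averages of $r$ bounded independent variables. By Hoeffding's inequality, each fails with probability at most $2e^{-cr}$, where $c>0$ is independent of $Q$ and $r$. The last fails with probability at most $2re^{-Q\delta^2/2}$. Hence a suitable realization exists for $r=\lceil c'\ln Q\rceil$, with $c'$ a large constant, and all large $Q$. Fix one.

Let $X_0$ be the finite-dimensional span of $e$ and the possible values of $\hat f_{2n}$. Then $E=\ell_p^{2r}(X_0)$ embeds isometrically in $Y$, and $\dim E$ is of order $\ln Q$.

*Step 6. We define the two problems.* Let $i(\omega)$ be the position of $\omega$ among its siblings. For $0<\tau<1$, put
$$z_\omega=\big((1-\tau)x_\omega,\ \tau y_{i(\omega)}\big)\in\mathbb B\subset E.$$
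The functionals $\xi_\omega$ act on the first block and the $\zeta_i$ on the second.

Choose pointers as in Lemma 2.5. Let $C_k$ be the convex hull of those $z_\omega$ for which the path to $\omega$ obeys every pointer of $\Pi_k$ that it meets. Then $C_k$ depends only on $\Pi_k$, and both sets contain $z_{\omega^*}$, where $\omega^*=V_{2n}$. Write $\xi=\xi_{\omega^*}$ and $\zeta=\zeta_{i(\omega^*)}$.

Suppose that $x$ is within $\varepsilon$ of $v_1\in C_1$ and of $v_2\in C_2$. Let $\lambda$ be the coefficient of $z_{\omega^*}$ in a convex combination representing $v_2$. For every leaf used in $C_1$, the depth $\omega\wedge\omega^*$ is even. For every leaf other than $\omega^*$ used in $C_2$, it is odd. Since $\langle\zeta_i,y_i\rangle=1$, (3.12) gives
$$\langle\xi,v_1\rangle\le\delta,\qquad\langle\xi,v_2\rangle\ge(1-\tau)(1-\lambda)\gamma-\delta,\qquad\langle\zeta,v_2\rangle\ge\tau\lambda-\delta.$$
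The first two inequalities bound $1-\lambda$, and the third bounds $\lambda$. Adding these bounds yields

$$1\le\frac{2\varepsilon+2\delta}{(1-\tau)\gamma}+\frac{\varepsilon+\delta+\langle\zeta,x\rangle}{\tau}. \tag{3.13}$$

*Step 7. We prove the lower bound.* Let $\varepsilon>e_n^*(Y)$, and let $x$ be the output of a corresponding method on $E$. This method uses $S=Q^{o(1)}$ bits, so $\Delta_{2n}\to0$ as $Q\to\infty$ by Lemma 2.5. The output is determined by $\mathcal H_{2n}$ and satisfies $\|x\|\le1+\varepsilon$. By the last condition in (3.12),
$$\mathbb E\langle\zeta,x\rangle\le(1+\varepsilon)(\delta+2\Delta_{2n}).$$
Take expectations in (3.13), let $Q\to\infty$, and then let $\delta\downarrow0$. With $\tau=(1+\sqrt{2/\gamma})^{-1}$, we get
$$1\le\varepsilon\Big(\frac2{(1-\tau)\gamma}+\frac1\tau\Big)=\varepsilon\Big(1+2\sqrt{\frac{n+m}b}\Big)^2.$$
Letting $b\uparrow\beta_{p,m}(X)$ proves (3.1).

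For $m=2n$, the inequalities $\beta_{p,2n}\le4n$ and $(2+2\sqrt3)^2<30$ give $e_n^*\ge\beta_{p,2n}/(30n)$. For fixed $m$, (3.1) gives $\liminf_n ne_n^*\ge\beta_{p,m}/4$. Taking the supremum over $m$ proves (3.2). □

**Corollary 3.2.** *A Banach space $X$ is UMD if and only if $e_n(\ell_p(X))=O(1/n)$. Moreover,*
$$\lim_{n\to\infty}ne_n(\ell_p)=\lim_{n\to\infty}ne_n(L^p(0,1))=\frac{p^*-1}4.$$
*There is a uniformly convex space $Y$ for which $ne_n^*(Y)\to\infty$.*

*Proof.* Use (3.2) and Lemma 2.3. There are uniformly convex spaces $X$ that are not UMD [15, 17], and $Y=\ell_2(X)$ is uniformly convex whenever $X$ is [18]. □

**Corollary 3.3.** *Let $Y$ be a UMD space of any dimension, and let closed convex sets $C_1,\dots,C_N$ have a common point in $\mathbb B$. With suitable weights, $n$ sweeps of (3.8) give error at most $N^{1/p}\beta_p(Y)/n$. For $N=2$, they give error at most $\beta_p(Y)/(4n-2)$. Only $N+1$ vectors and one half-space are passed between visits.*

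*Proof.* For $N=2$, use (3.10). In general, let $\nu$ be uniform and let $\mu^k$ be uniform on the visits to $k$. Summation by parts writes each component of $\sum_ta_tf_t$ as a martingale transform with coefficients in $[-1/n,1/n]$. Bounding the maximum by the $\ell_p$ sum gives (3.3) with $\kappa=N^{1/p}\beta_p(Y)/n$. It suffices to pass on $w_t$, $\sum_{i\le t}\nu_ic_i$, and $D_t$. □

We now allow an arbitrary index set $\Lambda$. A sweep follows any well-ordering of $\Lambda$, which may change between sweeps. The state below changes only finitely often, so it is also defined at limit stages.

**Theorem 3.4.** *Let $Y$ be UMD, and let $C_k$, $k\in\Lambda$, be closed convex sets with $\theta=\mathbb B\cap\bigcap_kC_k\ne\emptyset$. Let $\psi:\mathbb B\to\mathbb R$ be bounded, continuous, and uniformly convex, in the sense that*
$$\rho(r):=\inf_{\|x-y\|\ge r}\Big(\frac{\psi(x)+\psi(y)}2-\psi\Big(\frac{x+y}2\Big)\Big)>0\qquad(0<r\le2).$$
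*Let $q$ minimize $\psi$ on $\theta$. For $n\ge1$ and $0<\eta<1$, the algorithm below makes $n$ sweeps and returns $x_n\in\mathbb B$ with*

$$\sup_{k\in\Lambda}\operatorname{dist}(x_n,C_k)\le\frac{\beta_p(Y)}{2n}+2\eta,\qquad\psi(x_n)\le\psi(q). \tag{3.14}$$

*The number of stored vectors, functionals, and scalars is bounded independently of $\Lambda$ and of the sets $C_k$. If $\eta=\eta_n\to0$, then $x_n\to q$ strongly.*

Such a function $\psi$ always exists: take the square of an equivalent uniformly convex norm.

*Proof.* Put $\beta=\beta_p(Y)$. We proceed in five steps.

*Step 1. We construct the potential.* Define
$$U(x,z)=\sup\mathbb E\Big(\Big\|z+\sum_{j=1}^m\sigma_j(f_j-f_{j-1})\Big\|-\beta\chi(f_m)\Big),$$
over all lengths, signs, and martingales with $f_0\equiv x$. By (2.1) and (2.2),

$$\|z\|-\beta\chi(x)\le U(x,z)\le\|z\pm x\|. \tag{3.15}$$

For $\sigma=\pm1$, the function $x\mapsto U(x,w+\sigma x)$ is concave. To see this, insert zero steps so that two given martingales use the same signs, and join them by a first step with sign $\sigma$.

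Put
$$\Omega=\sup\psi-\inf\psi,\qquad s_0=1+\Big\lfloor\frac{\Omega}{2\rho(\eta/2)}\Big\rfloor,\qquad\delta=\frac\eta{s_0}.$$
By (3.15), these concave functions with $\|w\|\le2s_0+1$ have a common Lipschitz constant $L\ge1$ on $2\mathbb B$. For a list $\mathbf c=(c_1,\dots,c_s)$ in $\mathbb B$, with $c_0=0$, and for $\sigma\in\{-1,1\}^{s+1}$, set
$$\Psi_{\mathbf c,\sigma}(x)=U\Big(x,\ \sum_{j=1}^s\sigma_j(c_j-c_{j-1})+\sigma_{s+1}(x-c_s)\Big).$$

*Step 2. We define the algorithm.* It maintains finitely many *branches* $(K,\mathbf c)$, where $K$ is the intersection of $\mathbb B$ with finitely many closed half-spaces. A branch is deleted when $K$ is empty.

To *extend* a branch, let $c$ minimize $\psi$ on $K$, and put $\mathbf c'=(\mathbf c,c)$. For each $\sigma$, choose by a fixed rule a supergradient $\xi_\sigma$ of $\Psi_{\mathbf c',\sigma}$ at $c$. Replace the branch by the *accepted* child
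$$\big(\{x\in K:\langle\xi_\sigma,x-c\rangle\le\delta\text{ for all }\sigma\},\ \mathbf c'\big)$$
and, for each $\sigma$, the *rejected* child
$$\big(\{x\in K:\langle\xi_\sigma,x-c\rangle\ge\delta\},\ \mathbf c\big).$$
Extend the rejected children in turn. The children cover $K$, and the last point of an accepted child minimizes $\psi$ on its set.

Begin by extending $\mathbb B$ with the empty list. At a visit to $C_k$, repeat the following while the last point $c_s$ of some branch satisfies $\operatorname{dist}(c_s,C_k)>\eta$. By separation, choose $\xi$ with $\|\xi\|\le1$ such that

$$\langle\xi,x-c_s\rangle\ge\eta/2\qquad\text{for }x\in C_k\cap\mathbb B. \tag{3.16}$$

*Cut* $K$ by this inequality and extend the branch. Each branch also records its last point $u_0$ before the first sweep and its last point $u_i$ after sweep $i$. Children inherit these records.

*Step 3. We bound the memory.* Suppose that $c$ and $c'$ minimize $\psi$ on convex sets $K\supset K'$, and that $\|c-c'\|\ge r$. Their midpoint lies in $K$, so
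$$\psi(c')\ge\psi(c)+2\rho(r).$$
A cut leaving a nonempty set thus raises the minimum by at least $2\rho(\eta/2)$. Each point of a list after the first is preceded by a cut. Hence all lists, including the tentative lists $\mathbf c'$, have length at most $s_0$.

It follows that $\|\xi_\sigma\|\le L$, so passing to a nonempty rejected child raises the minimum by at least $2\rho(\delta/L)$. The tree of all branches therefore has bounded depth, and its degree is at most $2^{s_0+1}+1$. This bounds both the number of state changes and the memory.

*Step 4. We prove (3.14).* Every branch with a list of length $s$ satisfies

$$\Psi_{\mathbf c,\sigma}\le s\delta\quad\text{on }K,\quad\text{for all }\sigma. \tag{3.17}$$

For $s=0$, this is (3.15). Shrinking $K$ preserves it. In an extension, $\Psi_{\mathbf c',\sigma}(c)$ equals the value at $c$ of one of the old functions. The supergradient inequality then gives (3.17) for the accepted child.

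Consider a final branch. Taking $x=c_s$ in (3.17) and using (3.15), we find
$$\Big\|\sum_{j=1}^s\sigma_j(c_j-c_{j-1})\Big\|\le\beta+\eta$$
for all signs. Averaging over $\sigma_1$ shows that the first term may be omitted.

Put $\bar u=\frac1{2n}\sum_{i=1}^n(u_{i-1}+u_i)$. Fix $k$, and let $v_i$ be the last point in the ancestry of this branch at the end of the visit to $C_k$ in sweep $i$. Then $\operatorname{dist}(v_i,C_k)\le\eta$, and
$$\frac1n\sum_{i=1}^nv_i-\bar u=\frac1{2n}\sum_{i=1}^n\big[(v_i-u_{i-1})-(u_i-v_i)\big].$$
The last sum is a signed sum of the increments $c_j-c_{j-1}$, $j\ge2$. By convexity of $C_k$,

$$\operatorname{dist}(\bar u,C_k)\le\frac{\beta+\eta}{2n}+\eta. \tag{3.18}$$

This holds for every final branch, and its proof did not use $\theta\ne\emptyset$.

Cuts never remove $q$, and children cover their parent. Some final branch therefore contains $q$, and all points of its list satisfy $\psi(c_j)\le\psi(q)$. Let $x_n$ be an average $\bar u$ with the least value of $\psi$. Then (3.14) follows.

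*Step 5. We prove strong convergence.* If $\eta_n\to0$, every weak cluster point of $(x_n)$ lies in $\theta$ and has value at most $\psi(q)$. By reflexivity and uniqueness of the minimizer, $x_n\rightharpoonup q$. If $\|x_n-q\|\ge r>0$ along a subsequence, then along that subsequence
$$\psi\big((x_n+q)/2\big)\le\psi(q)-\rho(r).$$
This contradicts weak lower semicontinuity. □

*Remark 3.5.* In a finite-dimensional subspace $E$, the functionals in (3.16) can be taken from an $\eta/4$-net of the dual ball. They determine the state, together with their branch labels and sweep numbers, so $O(\dim E)$ bits suffice. Adding trivial problems preserves the lower bound of Theorem 3.1. Hence, for $Y=\ell_p(X)$ with $X$ UMD, the leading constant in (3.14) is within a factor two of optimal for every number of problems greater than one.

*Remark 3.6.* A visit may cost much more than one resolvent evaluation, and the memory bound in Theorem 3.4 is very large. We make no claim about arithmetic cost. The necessity of UMD is proved for problems in $\ell_p(X)$ and $L^p(0,1;X)$, not for problems in $X$ itself.

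## 4. Applications

We first return to the minimization problem of [4], with no restriction on the number of bifunctions.

**Theorem 4.1.** *In a Hilbert space $H$, consider any family of mixed equilibrium problems satisfying the assumptions of Section 2, any family of nonexpansive mappings $T_i:H\to H$, and the inclusion $0\in Bx+Mx$, where $B:H\to H$ is inverse-strongly monotone and $M$ is maximal monotone. Suppose that they have a common solution.*

*Let $A$ be bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $h$ have a Lipschitz gradient with constant less than $\bar\gamma$. Let $q$ minimize $\frac12\langle Ax,x\rangle-h(x)$ over the common solutions, and let $R>0$ be a known bound for $\|q\|$. Then the algorithm of Theorem 3.4 gives, in $n$ sweeps, a point $x_n$ within $R/(2n)+R/n^2$ of every individual solution set. Moreover, $x_n\to q$ strongly, and*
$$\sup_i\|x_n-T_ix_n\|\le\frac Rn+\frac{2R}{n^2}.$$

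*Proof.* All the solution sets are closed and convex, and the objective is strongly convex and bounded on balls. Rescale and apply Theorem 3.4 with $p=2$ and $\eta=1/(2n^2)$. Finally, $\|x-T_ix\|\le2\operatorname{dist}(x,\operatorname{Fix}T_i)$. □

The next result needs no common solution.

**Theorem 4.2.** *Let $Y$ be UMD, and let $\psi_k:Y\to\mathbb R$, $k\in\Lambda$, be convex and $1$-Lipschitz, with $|\psi_k(0)|\le1$. For $n\ge1$ and $0<\eta<1$, one can find in $n$ sweeps, with memory bounded independently of $\Lambda$, a point $x\in\mathbb B$ such that*
$$\sup_k\psi_k(x)\le\min_{y\in\mathbb B}\sup_k\psi_k(y)+\frac{\beta_p(Y)}{2n}+3\eta.$$

*Proof.* The minimum $v^*$ lies in $[-2,1]$. For all $v\in\eta\mathbb Z\cap[-2,2]$ simultaneously, run the algorithm of Theorem 3.4, with any admissible $\psi$, on the sets $\{\psi_k\le v\}$. Abandon a run if it meets an empty set. Some run with $v\le v^*+\eta$ retains a branch. Take a branch at the lowest surviving level and apply (3.18). □

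In particular, take $\psi_k=\operatorname{dist}(\cdot,C_k)$ for sets that each meet $\mathbb B$. Even for an inconsistent system, the error is then within $\beta_p(Y)/(2n)+3\eta$ of the least possible error in $\mathbb B$.

## 5. Numerical Example

We illustrate the weights of Theorem 3.1 in Hilbert space, where classical reflections can take the place of the minimax step.

**Example 5.1.** Let $C_1,C_2$ have a common point $q\in\mathbb B$. Put $c_1=v_1=P_{C_1}0$ and
$$c_t=P_{C_{k(t)}}v_{t-1},\qquad v_t=2c_t-v_{t-1}\qquad(t\ge2).$$
Reflections are nonexpansive, so $\|v_t-q\|\le\|q\|$. The half-space $\{x:\|x-v_t\|\le\|x\|\}$ plays the role of $D_t$. For the averages $\bar c^{\,k}=\sum_t\mu_t^kc_t\in C_k$, telescoping gives
$$\frac12\|\bar c^{\,1}-\bar c^{\,2}\|=\frac{\|v_{2n-1}-c_{2n}\|}{4n-2}\le\frac1{4n-2}.$$
This is the bound of Corollary 3.3 for their midpoint.

Now let $C_1$ be the horizontal axis of $\mathbb R^2$, and let $C_2$ be the line through $q=(1,0)$ at angle $\phi\in(0,\pi/2]$. Two reflections form a rotation about $q$ through $2\phi$, so the half-gap above equals
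$$\frac{|\sin((2n-1)\phi)|}{4n-2}.$$
For plain alternating projections, half the gap between the last two points is $\frac12\sin\phi\cos^{2n-2}\phi$. This is largest when $\sin^2\phi=1/(2n-1)$. Table 1 evaluates the two maxima.

**Table 1:** Largest half-gap over all angles after $n$ sweeps.

| $n$ | Weighted reflections | Alternating projections |
|---|---|---|
| 5 | 0.0556 | 0.104 |
| 50 | 0.00505 | 0.0306 |
| 500 | 0.000501 | 0.00960 |

By Theorem 3.1, no method with subexponential memory has an asymptotically better dimension-free guarantee than the middle column. In $L^p$, the optimal guarantee is asymptotically that column multiplied by $p^*-1$.
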